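# The Worst-Case Speed-up from Multiple Cuts in Block-Structured Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many oracle calls multiple cuts can save in a conic feasibility problem. The target set is a product of $p$ cones of dimension $d$ with a known interior point, and the oracle returns one cut for each violated block. Let $n=pd$ and let $\varepsilon$ measure the thickness of the problem. We give a deterministic homogeneous cutting plane scheme that needs $O(p^{1/2}d^{5/4}\log^4(n/\varepsilon))$ calls. Conversely, for fixed $\gamma\in(0,1)$, large $n$, $d\ge p^\gamma$ and $\varepsilon\le 1/(20n)$, every deterministic method needs $n^{-\gamma}\min\{pd,\,p^{1/2}d^{5/4}\}$ calls in the worst case. In this range, and for polynomially small $\varepsilon$, the speed-up over single cuts is therefore $\max\{1,\,p^{1/2}/d^{1/4}\}$, up to a factor $n^{o(1)}$. Only oracle calls are counted.

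**keywords:** Cutting planes, multiple cuts, decomposition, conic formulation, oracle complexity

## 1 Introduction

In decomposition methods, the oracle solves $p$ independent subproblems, and each of them may deliver a cut. Experience shows that keeping all these cuts can greatly reduce the number of calls [3, 7]. The complexity estimates for multiple cuts [9, 15, 18] do not reflect this gain. For the homogeneous analytic center method, Péton and Vial [15] obtain a bound that grows with $p$, although they expect a large speed-up. They also observe that the $p$ cuts may coincide. A proof of a speed-up must therefore use some structure of the oracle.

In this paper we use the structure that produces multiple cuts in the first place. The variables form $p$ blocks of dimension $d$, each block has its own separation oracle, and a known convex set couples the blocks. With one cut per call, about $n=pd$ calls are necessary and sufficient. We show that, with one cut per block, deterministic methods need

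$$\min\{pd,\ p^{1/2}d^{5/4}\}$$

calls, up to a factor $n^{o(1)}$. The upper bound holds for all $p$ and $d$ when the thickness $\varepsilon$ is at least $n^{-O(1)}$. The lower bound assumes $\varepsilon\le 1/(20n)$, and that $d$ is at least a fixed positive power of $p$. Thus multiple cuts bring essentially no worst-case gain until there are about $\sqrt d$ blocks. Past this threshold the gain grows like $\sqrt p$.

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. Up to logarithmic factors, they solve block problems with $n$ queries to individual blocks, made one after another. A version with weighted blocks appears in [8]. As discussed in [6], one may also follow the central path of barriers for the unknown blocks. This takes about $\sqrt n$ iterations, but each barrier derivative costs a high power of $d$ in queries. It makes a bound $\sqrt p\,\mathrm{poly}(d)$ natural, without settling the dependence on $d$ or giving a lower bound. The lower bounds for parallel convex optimization [5, 13] concern many queries to one unstructured function, and do not apply to blocks.

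Our scheme computes centers with entropic barriers [4] of outer approximations, as in [6]. It also maintains a point of the target set and queries between this point and the center, as in the in-out method [2]. Multiplicative weights [11] ensure that each block rejects the test points around the center only about $d$ times. These tests certify a margin for every valid inequality, including those that have not been generated. Finally, we keep a dilated copy of each past localization measure, and use it to bound the number of very deep cuts. This last argument borrows the idea of replacing a solution by a random cloud from PAC-Bayesian margin bounds [10]. If "very deep" means $\tau$ times the slack at the inner point, the scheme makes about $d\tau$ ordinary steps and meets about $n\sqrt d/\tau$ very deep cuts. Balancing the two terms gives the exponent $5/4$.

The lower bound shows that the factor $\sqrt d$ in the second term cannot be removed. It uses a resisting oracle in the manner of [14], which hides a path through the blocks. The path is addressed by a hierarchy of Reed–Solomon codes, in the spirit of tree codes [16].

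## 2 A Homogeneous Scheme for Block Problems

### 2.1 The block problem

Let $p\ge1$, $d\ge 2$ and $n=pd$. We write $x=(x_1,\dots,x_p)\in R^n$ with $x_j\in R^d$. The problem is

$$\text{Find } x\in C\cap X^*,\qquad X^*=K_1\times\dots\times K_p, \tag{2.1}$$

where $C\subset[-1,1]^n$ is a known compact convex set and the $K_j\subset R^d$ are unknown closed convex cones.

Coordinates within a block are written $y^{(1)},\dots,y^{(d)}$. We set

$$Q=[-1,1]^d,\qquad P^0=\{y\in R^d:\|y\|_\infty\le y^{(1)}\},\qquad e_1=(1,0,\dots,0),\qquad \mathbf e=(e_1,\dots,e_1).$$

**Assumption 2.1** *For a known $\varepsilon\in(0,\frac12]$ and an unknown $x^*\in C$, we have $K_j\subset P^0$, $e_1+\varepsilon Q\subset K_j$ and $x_j^*+\varepsilon Q\subset K_j$ for all $j$.*

A nonzero $a\in R^d$ is *valid* for block $j$ if $\langle a,y\rangle\ge0$ on $K_j$. We regard it also as a vector of $R^n$ supported on that block. A valid vector satisfies $\langle a,\mathbf e\rangle\ge\varepsilon\|a\|_1$.

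**Definition 2.1** *A call to the multiple cut oracle at $x\in R^n$ gives one answer per block. Block $j$ accepts if $x_j\in K_j$. Otherwise it returns a valid $a$ with $\langle a,x_j\rangle\le0$.*

Let $\mathcal N(p,d,\varepsilon)$ be the smallest number of calls with which a deterministic method solves (2.1), for every instance satisfying Assumption 2.1 and every choice of cuts by the oracle. Computations between calls are not counted.

Our lower bound allows arbitrary query points. Our scheme uses only points of

$$V=\operatorname{span}(C\cup\{\mathbf e\}).$$

This matters in decomposition. To find $u$ with $\sum_j g_j(A_ju)$ below a given level, one takes for $K_j$ the cone over a normalized, truncated epigraph of $g_j$. The blocks of a point of $C$ have the form $(1,A_ju,t_j)$. A query in $V$ then evaluates all the functions at one common point $u$.

### 2.2 The scheme

Logarithms are natural unless a base is shown. The parameters are

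$$L=\lceil\log(2n/\varepsilon)\rceil,\qquad M=9dL^2,\qquad \tau=\lceil p^{1/2}d^{1/4}L\rceil,\qquad N=2M\tau,$$

$$\delta=\frac1{54\sqrt{dL}},\qquad \Lambda=c_0L,\qquad \theta=\frac{\tau\delta}{100(\Lambda+1)},\qquad D=1+\frac{4nL}{\theta},$$

where $c_0$ is a large absolute constant. Let $q_k=(1+1/N)^{-k}$, and let $S$ be the least $k$ with $q_k\le\varepsilon^2/24$. One checks that

$$L\ge3,\qquad \tau\ge4,\qquad \log_2(24/\varepsilon^2)\le4L,\qquad S\le4LN.$$

The scheme stores its information in *localizers*. Localizer $i$ consists of a weight $w_i$, a fixed budget $D_i$, and a measure $\mu_i$ with a log-concave density and mass at most 1. Its entropic barrier is

$$f_i(y)=\sup_u\Big\{\langle u,y\rangle-\log\int\exp\langle u,y'\rangle\,d\mu_i(y')\Big\}\ \ge 0 .$$

The properties of $f_i$ that we need are listed in Appendix A. There are two kinds of localizers.

* The localizer of block $j$ lives on $R^d$, and its barrier is evaluated at $x_j$. It has density $\exp(-y^{(1)})/Z$ on a polyhedral cone $P_j$ with $K_j\subset P_j\subset P^0$. Here $Z=2^{d-1}(d-1)!$, so the mass is 1 when $P_j=P^0$.
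* A *memory* lives on $V$. One memory is created at each serious step, as defined below.

The *center* is the minimizer $x$ of

$$F=\sum_i\frac{w_i}{D_i}f_i\qquad\text{over}\qquad C^-=C-\tfrac\varepsilon2\mathbf e .$$

It satisfies $x_j\in\operatorname{int}P_j$, and hence $\|x\|_\infty\le1$.

By Theorem A.1 there are vectors $s_j$ such that the probability density proportional to $\exp(-\langle s_j,y\rangle)$ on $P_j$ has mean $x_j$. Let $X=(X_1,\dots,X_p)$ have independent blocks with these densities, and let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_p)$ be its covariance. Let $\Pi$ be the projection onto $V$ that is orthogonal in the metric $\Sigma^{-1}$. We associate with the center

$$Y=\theta\,\Pi(X-x),\qquad \sigma(a)=\langle \Pi\Sigma\Pi^Ta,a\rangle^{1/2}. \tag{2.2}$$

The random vector $Y$ has mean zero and a log-concave density on $V$. The standard deviation of $\langle a,Y\rangle$ is $\theta\sigma(a)$. It is positive for valid $a$, because $\mathbf e\in V$.

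> **Initialization**
>
> Set $P_j=P^0$, $w_j=1/p$ and $D_j=dL$ for each block. There are no memories.
>
> Set $k=0$ and $z^0=(6/\varepsilon)\mathbf e$.
>
> **Basic Step** (2.3)
>
> 1. Compute the center $x$ and call the oracle at $z^k+x/\tau$.
> 2. *Null step.* If cuts are returned, select one of them, $a$. Declare *hit* each memory $t$ such that $\langle a,x\rangle\le-(\Lambda+1)\theta\sigma_t(a)$, and multiply its measure by $\exp(-h)$, where
> $$h(y)=\max\Big\{0,\ -\frac{\langle a,y\rangle}{\theta\sigma_t(a)}-\Lambda\Big\}.$$
> 3. *Serious step.* If all blocks accept, set $x^k=x$ and define $Y^k,\sigma_k$ by (2.2).
>    * Choose $\xi^k\in V$ as in subsection 3.1, and call the oracle at $x^k+\xi^k$ and $x^k-\xi^k$.
>    * Declare *hit* each block $j$ that returns a cut $a$, and intersect $P_j$ with $\{y:\langle a,y\rangle\ge0\}$.
>    * Create memory $k$, with the law of $Y^k$ as its measure, weight $1/S$ and budget $D$.
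>    * Set $z^{k+1}=(Nz^k+x^k)/(N+1)$ and increase $k$ by one.
> 4. Multiply the weight of each hit localizer by $1+1/(8D_i)$.
> 5. If $k<S$, go to 1. Otherwise return $\displaystyle\frac{z^S-q_Sz^0}{1-q_S}+\frac\varepsilon2\mathbf e$.

### 2.3 Complexity bounds

**Theorem 2.1** *Under Assumption 2.1, Scheme (2.3) returns a point of $C\cap X^*$ after $O(p^{1/2}d^{5/4}L^4)$ calls. All its query points lie in $V$.*

**Theorem 2.2** *Let $\varepsilon\le1/(20n)$.*

1. *There is an absolute constant $c>0$ such that $\mathcal N(p,d,\varepsilon)\ge n/13$ whenever $p\le c\sqrt d/\log^{3/2}n$.*
2. *For every $\gamma\in(0,1)$ there is $n_0$ such that, whenever $n\ge n_0$ and $d\ge p^\gamma$,*
$$\mathcal N(p,d,\varepsilon)\ge n^{-\gamma}\min\{pd,\ p^{1/2}d^{5/4}\}.$$

These theorems are proved in Sections 3 and 4. To measure the speed-up, define $\mathcal N_1(p,d,\varepsilon)$ in the same way for the single cut oracle. This oracle either confirms $x\in X^*$ or returns a cut from one violated block of its choice.

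**Lemma 2.1** *We have $\mathcal N\le\mathcal N_1=O(nL)$. If $\varepsilon\le\frac19$, then $\mathcal N_1\ge p(d-2)$.*

**Proof:** Both arguments are classical [14]. The set $C\cap X^*$ contains $x^*+\frac\varepsilon2(C-x^*)$. Hence the center of gravity method, run in the affine hull of $C$, stops after $O(nL)$ calls.

For the lower bound, let $C$ be the part of the cube where $x_j^{(1)}=1$ and $x_j^{(2)}=\frac12$ for all $j$. Let $K_j$ be cut from $P^0$ by the inequalities $\pm y^{(i)}\ge y^{(2)}-\frac14y^{(1)}$, $i=3,\dots,d$, each with one unknown sign. Assumption 2.1 holds for all choices of signs.

The oracle returns an already known violated inequality when there is one. Otherwise, if possible, it fixes one new sign so that the query violates the corresponding inequality. Otherwise it accepts. As long as a sign is free, no point of $C$ is feasible for both of its values. □

**Corollary 2.1** *Fix $\gamma>0$. As $n\to\infty$ with $d\ge p^\gamma$ and $n^{-O(1)}\le\varepsilon\le1/(20n)$,*

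$$\mathcal N=n^{o(1)}\min\{pd,\ p^{1/2}d^{5/4}\},\qquad \frac{\mathcal N_1}{\mathcal N}=n^{o(1)}\max\Big\{1,\ \frac{p^{1/2}}{d^{1/4}}\Big\}.$$

This follows by applying Theorem 2.2 with arbitrarily small exponents. Some condition on $d$ is necessary: for $d=2$, all the cones can be approximated simultaneously by bisection, in $O(L)$ calls.

## 3 Convergence of the Scheme

Throughout this section we consider only the first $\lfloor\exp(\Lambda-1)\rfloor$ basic steps. Subsection 3.4 shows that the scheme stops within this horizon. We put $x^\circ=x^*-\frac\varepsilon2\mathbf e$. Then $x^\circ\in C^-$ and $x_j^\circ+\frac\varepsilon2Q\subset K_j$.

### 3.1 The test direction

Let $\omega=\varepsilon^2/8$. Fix an $\omega$-net $\mathcal A$, in the $\ell_1$ norm, of the $\ell_1$ unit sphere of $R^d$, with $|\mathcal A|\le(3/\omega)^d$. There are at most $p\,2^{4dL}\le2^{5dL}$ pairs $(j,a)$ with $a\in\mathcal A$.

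Serious step $t$ *covers* the pair $(j,a)$ if $|\langle a,\xi_j^t\rangle|\ge\delta\sigma_t(a)$, where $a$ is placed in block $j$. We group the serious steps into consecutive *epochs* of length $N$. The *score* of a pair is 1 at the beginning of each epoch, and is halved whenever the pair is covered.

**Lemma 3.1** *At each serious step there is $\xi\in V$ such that*

*i) $\langle\Sigma_j^{-1}\xi_j,\xi_j\rangle^{1/2}\le\frac19$ for all $j$,*

*ii) the covered pairs carry at least $\frac35$ of the total score.*

*If the directions are chosen in this way, each pair is covered at least $0.48N$ times in each complete epoch.*

**Proof:** Draw $\xi$ from the centered Gaussian law with covariance $4\delta^2\Pi\Sigma\Pi^T$. A standard normal variable exceeds $\frac12$ in absolute value with probability more than $0.61$. Thus each pair is covered with at least this probability.

Since $\Pi\Sigma\Pi^T\preceq\Sigma$, the norm in i) is stochastically dominated by $2\delta$ times the norm of a standard Gaussian vector in $R^d$. The latter exceeds $\sqrt d+2\sqrt L$ with probability at most $\exp(-2L)\le1/(100p)$. Moreover $2\delta(\sqrt d+2\sqrt L)\le\frac19$. Hence i) fails with probability at most $0.01$, and some outcome satisfies both conditions.

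By ii), each step multiplies the total score by at most $0.7$. A pair covered $m$ times in a complete epoch therefore satisfies $2^{-m}\le2^{5dL}\,0.7^N$. This gives $m\ge0.51N-5dL\ge0.48N$, since $N\ge216\,dL$. □

We also need a crude bound on the variances. The variable $X_j^{(1)}$ is nonnegative and log-concave, with mean at most 1. By Theorem A.2, its standard deviation is at most 3. Since $|\langle a,X_j\rangle|\le\|a\|_1X_j^{(1)}$, every $a$ in block $j$ satisfies

$$\max\{\sigma(a),\ 9|\langle a,\xi_j\rangle|\}\le\langle\Sigma_ja,a\rangle^{1/2}\le4\|a\|_1 . \tag{3.1}$$

### 3.2 The number of hits

**Lemma 3.2** *If localizer $i$ is hit at the center $x$, its new barrier satisfies, for all $y$,*

$$f_i^{\rm new}(y)\ge f_i(x)+\langle f_i'(x),y-x\rangle+\tfrac14 .$$

**Proof:** A hit multiplies $\mu_i$ by a log-concave function $\chi$ with values in $[0,1]$. Let $u=f_i'(x)$, and let $\nu$ be the probability measure proportional to $\exp\langle u,\cdot\rangle\,\mu_i$. Its mean is $x$ for a memory, and $x_j$ for block $j$. Using this same $u$ in the definition of $f_i^{\rm new}$, we see that it suffices to prove $\int\chi\,d\nu\le\exp(-\frac14)$.

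For a block, the cut satisfies $\langle a,x_j\rangle\le|\langle a,\xi_j\rangle|\le\frac19\langle\Sigma_ja,a\rangle^{1/2}$. Theorem A.2 gives $\int\chi\,d\nu\le1-\exp(-1)+\frac19<0.75$.

For a memory, $h\ge1$ on the halfspace $\{y:\langle a,y\rangle\le\langle a,x\rangle\}$, which has $\nu$-mass at least $\exp(-1)$. Hence $\int\chi\,d\nu\le1-\exp(-1)+\exp(-2)<0.77$.

Both bounds are below $\exp(-\frac14)$. □

The next lemma bounds the hits of each localizer separately, although all of them share one center.

**Lemma 3.3** *The following statements hold throughout.*

*i) $f_i(x^\circ)\le D_i$ for every localizer. In particular, the center exists.*

*ii) The total weight $W=\sum_iw_i$ is at most 4.*

*iii) At every center, $\sum_j\langle s_j,x_j^\circ\rangle\le4nL$.*

*Consequently, each block is hit at most $M$ times, and each memory at most $9D\log(4S)$ times.*

**Proof:** For a block, restrict the integral defining $f_j$ to the cube $x_j^\circ+\frac\varepsilon2Q\subset P_j$. Jensen's inequality gives

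$$f_j(x^\circ)\le1+\log Z+d\log(1/\varepsilon)\le d\log(2d/\varepsilon)\le dL .$$

The rest is an induction on the steps. We show that i) implies ii) and iii). We then show that iii), at the creation of a memory, implies i) for that memory over the whole horizon.

*Proof of ii).* At the center, $\langle F'(x),y-x\rangle\ge0$ for all $y\in C^-$. The barriers are nonnegative, so raising weights and adding localizers cannot decrease $F$. By Lemma 3.2 and convexity, a basic step raises $\min_{C^-}F$ by at least $\frac14\sum_{i\text{ hit}}w_i/D_i$. This is twice the weight added in Step 4. The initial weights of all localizers sum to at most 2. Therefore

$$2(W-2)\le\min_{C^-}F\le F(x^\circ)\le W ,$$

and $W\le4$.

*Proof of iii).* For a block, $f_j'(x_j)=e_1-s_j$. By Lemma A.1, $\langle s_j,x_j\rangle=d$ and $\langle s_j,x_j^\circ\rangle\ge0$. Hence

$$\langle f_j'(x_j),x_j^\circ-x_j\rangle\le1+d-\langle s_j,x_j^\circ\rangle\le D_j-\langle s_j,x_j^\circ\rangle .$$

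For a memory, convexity gives $\langle f_i'(x),x^\circ-x\rangle\le f_i(x^\circ)\le D_i$. Inserting these bounds in $\langle F'(x),x^\circ-x\rangle\ge0$ yields

$$\sum_j\frac{w_j}{dL}\langle s_j,x_j^\circ\rangle\le W\le 4 .$$

Since $w_j\ge1/p$, we obtain iii).

*Proof of i) for a memory.* Let $Y$ be its random vector. Apply Lemma A.1 in every block with the shift $x_j^\circ/\theta$. Since $\Pi x^\circ=x^\circ$, statement iii) gives

$$E\,\varphi(Y)\ge\exp(-4nL/\theta)\,E\,\varphi(Y+x^\circ)\qquad\text{for all measurable }\varphi\ge0 .$$

Let $H$ be the sum of the functions $h$ applied to this memory so far. We take $\varphi(y)=\exp(\langle u,y\rangle-H(y))$ and use Jensen's inequality with $EY=0$. The result, for every $u$, is

$$\langle u,x^\circ\rangle-\log\int\exp\langle u,y\rangle\,d\mu_i(y)\le\frac{4nL}\theta+E\,H(Y+x^\circ).$$

Each cut satisfies $\langle a,x^\circ\rangle\ge0$. By the tail bound of Theorem A.2,

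$$E\,h(Y+x^\circ)\le\int_\Lambda^\infty\exp(1-t)\,dt=\exp(1-\Lambda).$$

The sum $H$ has at most $\exp(\Lambda-1)$ terms. Thus $f_i(x^\circ)\le4nL/\theta+1=D$.

Finally, each hit raises $\log w_i$ by at least $1/(9D_i)$, and $w_i\le4$. This gives the bounds on the hits, because $\log(4p)\le L$. □

### 3.3 The slacks at the inner point

**Lemma 3.4** *All the points $z^k$ belong to $X^*$. If $N\le k<S$ and $a$ is valid for some block, then at least $N/6$ indices $t<k$ satisfy*

$$\delta\sigma_t(a)\le100\,\langle a,z^k\rangle .$$

**Proof:** Let $a$ be valid for block $j$, with $\|a\|_1=1$. Call a serious step *quiet* if it does not hit block $j$. The numbers $\zeta_t=\langle a,z^t\rangle/q_t$ satisfy

$$\zeta_{t+1}=\zeta_t+\frac{\langle a,x^t\rangle}{Nq_t}.$$

At a quiet step both test points are accepted, so

$$\langle a,x^t\rangle\ge|\langle a,\xi^t\rangle|\ge0 . \tag{3.2}$$

At every serious step the point $z^t+x^t/\tau$ is accepted, so $\zeta_{t+1}\ge(1-\frac1{2M})\zeta_t$. At most $M$ steps are not quiet, and $(1-\frac1{2M})^M\ge\frac12$. It follows that

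$$\langle a,z^k\rangle\ge\frac{q_k}2\langle a,z^0\rangle+\frac1{2N}\sum_{t<k,\ t\text{ quiet}}\frac{q_k}{q_t}\langle a,x^t\rangle . \tag{3.3}$$

The right-hand side is positive for every valid $a$. Hence $z^k\in X^*$.

Now let $N\le k<S$. Since $q_k>\varepsilon^2/24$ and $\langle a,z^0\rangle\ge6$, the first term of (3.3) gives $\langle a,z^k\rangle\ge\omega$.

Let $\mathcal E$ be the last complete epoch. For $t\in\mathcal E$ we have $k-t\le2N$, and so $q_k/q_t\ge\frac18$. By (3.3),

$$\sum_{t\in\mathcal E,\ t\text{ quiet}}\langle a,x^t\rangle\le16N\langle a,z^k\rangle .$$

Thus at most $N/6$ quiet steps of $\mathcal E$ have $\langle a,x^t\rangle>96\langle a,z^k\rangle$.

Choose $a'\in\mathcal A$ with $\|a-a'\|_1\le\omega$. By Lemma 3.1 and $M\le N/8$, at least $N/3$ quiet steps of $\mathcal E$ cover $(j,a')$. At these steps, (3.1) and (3.2) give

$$\delta\sigma_t(a)\le|\langle a,\xi^t\rangle|+(4\delta+\tfrac49)\omega\le\langle a,x^t\rangle+\omega .$$

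For at least $N/6$ of them, the right-hand side is at most $97\langle a,z^k\rangle$. □

### 3.4 Proof of Theorem 2.1

For $k\ge1$ we can write $z^k=q_kz^0+(1-q_k)y^k$, where $y^k$ is a convex combination of centers. In particular $y^k\in C^-$ and $\|y^k\|_\infty\le1$.

If $k<N$, then $q_k\ge\frac13$. The point $z^k+x/\tau$ then differs by at most 2 in each coordinate from a multiple $\alpha\mathbf e$ with $\alpha\ge2/\varepsilon$. It belongs to $X^*$, so no null step occurs.

If $k\ge N$, the cut of a null step satisfies $\langle a,x\rangle\le-\tau\langle a,z^k\rangle$. By Lemma 3.4, at least $N/6$ memories $t$ satisfy

$$\langle a,x\rangle\le-\frac{\tau\delta}{100}\sigma_t(a)=-(\Lambda+1)\theta\sigma_t(a),$$

and all of them are hit. There are at most $S$ memories. By Lemma 3.3, the number of null steps is at most

$$\frac{6S}N\cdot9D\log(4S)=O(L^2D)=O\Big(L^2+\frac{c_0\,n\sqrt d\,L^{9/2}}\tau\Big).$$

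The number of serious steps is at most $S=O(dL^3\tau)$. With our choice of $\tau$, the total is $O(c_0\,p^{1/2}d^{5/4}L^4)$, with an absolute implied constant. For large $c_0$ this is less than $\lfloor\exp(c_0L-1)\rfloor$. Hence the scheme stops within the horizon. Each basic step makes at most three calls, all in $V$.

The returned point is $y^S+\frac\varepsilon2\mathbf e\in C$. Since $z^S\in X^*$, we have $y^S+\alpha\mathbf e\in X^*$ for

$$\alpha=\frac{6q_S}{\varepsilon(1-q_S)}\le\frac\varepsilon2 .$$

As $\mathbf e\in X^*$, the returned point is also in $X^*$. □

## 4 A Resisting Oracle

The oracle builds a secret sequence of keys $\kappa_0^*,\dots,\kappa_T^*$. The first $t+1$ keys designate a block, which holds an inequality linking $\kappa_t^*$ to $\kappa_{t+1}^*$. The oracle withholds this inequality during $\Omega(d)$ calls, by returning other cuts. The set $C$ is designed so that any solution identifies the whole sequence.

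Apart from the notation of subsection 2.1, the symbols of this section are independent of those used above.

### 4.1 Keys and blocks

Let $h=\lfloor(d-1)/3\rfloor$ and $g=\lfloor h/4\rfloor$. We write a vector of one block as $(\alpha,v,w,m)$, with $\alpha\in R$, $v,w\in R^h$ and $m\in R^{d-1-2h}$. The symbol $\|\cdot\|$ denotes the Euclidean norm. Set

$$\rho=10\sqrt{\frac{\log n}h},\qquad\beta=\frac1{15\log n},\qquad\lambda=\frac{2\rho}\beta .$$

The construction depends on a prime $b\le n$ and on integers $\ell\ge0$ and $R\ge1$. Let $r$ be the least integer with $b^{r+1}\ge n^3$, and put

$$T=b^\ell R,\qquad\Gamma=(\ell+1)\,b\,r^\ell R .$$

We assume

$$b^{2\ell}R\le p,\qquad24\lambda\Gamma\le1 . \tag{4.1}$$

In particular, $h$ and $n$ are large, $\rho\le\lambda\le\frac1{24}$, $T\le p$ and $Tg\le n$.

**Theorem 4.1** *If (4.1) holds and $\varepsilon\le1/(20n)$, then $\mathcal N(p,d,\varepsilon)>Tg$.*

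A *key* is a polynomial of degree at most $r$ over the field with $b$ elements. There are between $n^3$ and $n^4$ keys. A *history* is a sequence of keys $\kappa=(\kappa_0,\dots,\kappa_T)$ with $\kappa_0=0$.

We arrange the times $0,\dots,T-1$ in a tree of intervals, whose root is the whole range. Each node of depth less than $\ell$ is split into $b$ equal intervals, numbered by the field elements. Each node of depth $\ell$ is split into its $R$ single times, which are the leaves.

A history labels the edges of the first $\ell$ levels. If a node begins at time $s$, the edge to its child number $c$ receives the label $\kappa_s(c)$. Let $j(t,\kappa)$ consist of $t$ and the $\ell$ labels on the path to $t$. It depends only on $\kappa_0,\dots,\kappa_t$. There are at most $Tb^\ell\le p$ possible values, and we identify them with distinct blocks.

The next two lemmas are proved in Appendix B.

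**Lemma 4.1** *Let $\kappa\ne\kappa^*$ be histories. Among the times $t$ with $j(t,\kappa)=j(t,\kappa^*)$, let $\mathcal U$ contain those with $\kappa_t\ne\kappa_t^*$. Let $\mathcal Z$ contain those with $\kappa_t=\kappa_t^*$ and $\kappa_{t+1}\ne\kappa_{t+1}^*$. Then $\mathcal Z\neq\emptyset$ and $|\mathcal U|\le\Gamma|\mathcal Z|$.*

**Lemma 4.2** *One can assign a unit vector $u(\cdot,\cdot)\in R^h$ to each ordered pair of keys so that*

*i) the vectors of distinct pairs have inner product at most $\rho$ in absolute value,*

*ii) for each $v$ with $\|v\|\le1$, fewer than $h$ pairs satisfy $|\langle u,v\rangle|>\rho$.*

For a history $\kappa$, define $x(\kappa)\in R^n$ by placing

$$\big(1,\ u(\kappa_t,\kappa_t),\ u(\kappa_t,\kappa_{t+1}),\ 0\big)$$

in block $j(t,\kappa)$ for each $t<T$, and zero in all other blocks. The known set $C$ is the polytope of all points

$$\frac12\Big(\sum_\kappa\pi_\kappa\,x(\kappa)+\frac1{10p}\mathbf e+\mathbf m\Big). \tag{4.2}$$

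Here $\pi$ is a probability vector on the histories, and $\mathbf m\in[-1,1]^n$ is supported on the $m$-coordinates.

### 4.2 The answers of the oracle

Fix a deterministic method making at most $Tg$ calls. By adding dummy calls, we may suppose that it makes exactly $Tg$. We divide them into stages $t=0,\dots,T-1$ of $g$ calls each.

At the beginning of stage $t$, the keys $\kappa_0^*=0,\kappa_1^*,\dots,\kappa_t^*$ have been chosen. The block $j_t=j(t,\kappa^*)$ is *active*, the blocks $j_0,\dots,j_{t-1}$ are *closed*, and all others are *dormant*. We write $u_t=u(\kappa_t^*,\kappa_t^*)$ and $u_t'=u(\kappa_t^*,\kappa_{t+1}^*)$.

Each block has a current cone, initially

$$\{(\alpha,v,w,m):\ \|v\|\le\alpha,\ \|w\|\le\alpha,\ \|m\|_\infty\le\alpha\}\subset P^0 .$$

Every returned cut is added to the definition of this cone. A query $(\hat\alpha,\hat v,\hat w,\hat m)$ outside the current cone receives a linear inequality of that cone which it violates. A query inside the current cone is treated as follows.

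* A closed block accepts it.
* A dormant block accepts it if $\|\hat m\|\le\hat\alpha$. Otherwise it returns
$$\alpha-\langle\hat m/\|\hat m\|,\,m\rangle\ge0 . \tag{4.3}$$
* The active block accepts it if $\langle u_t,\hat v\rangle\le\lambda\hat\alpha$. Otherwise it returns
$$\beta\big(\lambda\alpha-\langle u_t,v\rangle\big)+\langle\vartheta,m\rangle\ge0 , \tag{4.4}$$
for a new unit vector $\vartheta$.

*Choice of $\vartheta$.* When a block becomes active, we form a set $\mathcal J$ of at most $2n$ vectors of norm at most 1. It contains the coordinate vectors of the $m$-space, the normals $\hat m/\|\hat m\|$ of the block's cuts (4.3), and the vectors $\hat m/\hat\alpha$ of the nonzero points it accepted while dormant.

We choose $\vartheta$ orthogonal to the earlier vectors $\vartheta$ of this stage, and to the $m$-parts of all queries to this block in this stage, including the present one. This leaves a subspace of dimension at least $h-2g\ge h/2$. For a given $\nu\in\mathcal J$, a uniform unit vector of this subspace has $|\langle\vartheta,\nu\rangle|>\rho$ with probability at most $2\exp(-h\rho^2/4)=2n^{-25}$. We can therefore require

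$$|\langle\vartheta,\nu\rangle|\le\rho\qquad\text{for all }\nu\in\mathcal J .$$

The sign of $\vartheta$ is still free. Following [17], we choose it to minimize $\sum_{\nu\in\mathcal J}\cosh\langle\nu,\Theta\rangle$, where $\Theta$ is the sum of the vectors $\vartheta$ of the stage, including the new one. We have

$$\tfrac12\big(\cosh(x+y)+\cosh(x-y)\big)\le\cosh(x)\exp(y^2/2).$$

Hence the minimized sum never exceeds $2n\exp(g\rho^2/2)$, and

$$|\langle\nu,\Theta\rangle|\le\log(4n)+g\rho^2/2\le15\log n=1/\beta\qquad\text{for all }\nu\in\mathcal J . \tag{4.5}$$

*End of stage $t$.* We choose $\kappa_{t+1}^*$ so that every point accepted so far, in any block, satisfies

$$|\langle u_{t+1},\hat v\rangle|\le\rho\hat\alpha,\qquad|\langle u_t',\hat w\rangle|\le\rho\hat\alpha . \tag{4.6}$$

At most $pn$ points have been accepted. By Lemma 4.2, they exclude at most $2hpn\le n^2$ of the keys, so at least two keys remain available. We then close block $j_t$ and add to its cone the *link inequality*

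$$G_t(x):=3\lambda\alpha-(1+3\lambda)\langle u_t,v\rangle+\langle u_t',w\rangle\ge0 , \tag{4.7}$$

where $(\alpha,v,w,m)=x_{j_t}$. The last key $\kappa_T^*$ is chosen after the method has produced its output. Let $K_j$ be the final cone of block $j$.

**Lemma 4.3** *All answers are correct for the cones $K_j$, and Assumption 2.1 holds with $\varepsilon=1/(20n)$.*

**Proof:** Each returned cut is valid for $K_j$ and strictly violated by its query. For (4.4), this uses $\langle\vartheta,\hat m\rangle=0$. An accepted point satisfies all the inequalities present at that time. We check those that are added later.

Consider a point accepted by a dormant block. It satisfies every inequality (4.3). If the block becomes active at stage $t$, then $|\langle u_t,\hat v\rangle|\le\rho\hat\alpha$ by (4.6). The left-hand side of (4.4) at this point is therefore at least $(\beta\lambda-\beta\rho-\rho)\hat\alpha\ge0$.

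A point accepted by the active block satisfies the later cuts (4.4), because their vectors $\vartheta$ are orthogonal to its $m$-part.

In both cases $\langle u_t,\hat v\rangle\le\lambda\hat\alpha$. By (4.6), the left-hand side of (4.7) is at least $(3\lambda-2\lambda-\rho)\hat\alpha\ge0$. Thus all answers are correct.

Next, let $x^\dagger$ be obtained from $x(\kappa^*)$ by setting $m=\beta\Theta$ in each block $j_t$, with $\Theta$ taken at the end of stage $t$. By (4.5), this block of $x^\dagger$ lies in the initial cone and satisfies the cuts (4.3). The vectors $\vartheta$ of a stage are orthonormal, so the left-hand side of each cut (4.4) equals $\beta\lambda$. The link inequality holds with equality. Hence $x^\dagger\in X^*$.

Each $K_j$ is defined by inequalities $\langle a,\cdot\rangle\ge0$ with $\langle a,e_1\rangle\ge\rho\ge10/\sqrt d$ and $\|a\|_1\le4\sqrt d$. Therefore $e_1+Q/d\subset K_j$. The point $x^*=\frac12(x^\dagger+\mathbf e/(10p))$ belongs to $C$ and satisfies $x_j^*+Q/(20n)\subset K_j$. □

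### 4.3 Proof of Theorem 4.1

Let $x\in C$ be the output, and fix a representation (4.2) of it. At most one history has weight greater than $\frac12$. Since two values of $\kappa_T^*$ are available, we can ensure that $\pi_{\kappa^*}\le\frac12$.

Let $G=\sum_{t<T}G_t$. This linear function is nonnegative on $X^*$ and ignores the $m$-coordinates. It satisfies $G(x(\kappa^*))=0$ and $G(\mathbf e)=3\lambda T\le p$.

Let $\kappa\ne\kappa^*$, with $\mathcal U$ and $\mathcal Z$ as in Lemma 4.1. By Lemma 4.2,

$$G_t(x(\kappa))\le\begin{cases}-1+\rho\le-\frac12&\text{if }t\in\mathcal Z,\\ 3\lambda+3\rho\le6\lambda&\text{if }t\in\mathcal U.\end{cases}$$

For any other $t$, block $j_t$ of $x(\kappa)$ is either zero or equal to that of $x(\kappa^*)$, so $G_t(x(\kappa))=0$. Lemma 4.1 and (4.1) now give

$$G(x(\kappa))\le|\mathcal Z|\big(-\tfrac12+6\lambda\Gamma\big)\le-\tfrac14 .$$

Consequently

$$2G(x)\le-\tfrac14(1-\pi_{\kappa^*})+\tfrac1{10}<0 ,$$

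and $x\notin X^*$. □

### 4.4 Proof of Theorem 2.2

We have $\lambda=O(\log^{3/2}n/\sqrt d)$, and $g\ge d/13$ for large $d$.

For the first statement, take $\ell=0$, $b=2$ and $R=p$. Then $T=p$ and $\Gamma=2p$. If $c$ is small enough, $d$ is large and (4.1) holds. Theorem 4.1 gives $\mathcal N\ge pg\ge n/13$.

For the second statement, put $\eta=\gamma/8$. The hypothesis $d\ge p^\gamma$ gives $\sqrt d\ge n^{2\eta}$. Choose a prime $b\in[n^\eta,2n^\eta]$ and set

$$R=\min\{p,\ \lfloor\sqrt d\,n^{-2\eta}\rfloor\}\ge1 .$$

Let $\ell$ be the largest integer with $b^{2\ell}R\le p$. Both $r$ and $\ell$ are bounded in terms of $\gamma$. Hence $\lambda\Gamma=O_\gamma(n^{-\eta}\log^{3/2}n)$, and (4.1) holds for large $n$.

By the maximality of $\ell$, we have $T>\sqrt{pR}/b$. Therefore

$$Tg\ge\frac{n^{-2\eta}}{40}\min\{pd,\ p^{1/2}d^{5/4}\}.$$

For large $n$, the first factor exceeds $n^{-\gamma}$. □

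## 5 Conclusion

For block problems with $d\ge p^\gamma$ and polynomially small thickness, we have determined the deterministic worst-case speed-up from multiple cuts, up to a factor $n^{o(1)}$. It equals $\max\{1,p^{1/2}/d^{1/4}\}$. The speed-up anticipated in [15] thus exists, but only beyond about $\sqrt d$ blocks. It is attained with queries in $V$, and querying the blocks at unrelated points does not improve the exponents.

These results concern oracle calls only. Scheme (2.3) uses exact centers of entropic barriers and a net of size exponential in $d$, and we make no claim on its arithmetic cost. We do not know whether logarithmic barriers can achieve the same bound.

The lower bound uses a resisting oracle, so it does not cover randomized methods. Their complexity is a natural next question.

## A Properties of Log-Concave Measures

Products of log-concave functions are log-concave, and so are linear images of log-concave laws [12].

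An integrable log-concave function decays exponentially, so its Laplace transform has an open domain. The theory of regular exponential families then gives the following statement.

**Theorem A.1** (Chapter 9 of [1]) *Let $\mu$ be a finite nonzero measure with a log-concave density on a Euclidean space. Its entropic barrier $f$ is closed and convex. It is finite exactly on the interior of the support of $\mu$, where it is differentiable and strictly convex. At an interior point $x$, the supremum defining $f(x)$ is attained at $u=f'(x)$, and the probability measure proportional to $\exp\langle u,\cdot\rangle\,\mu$ has mean $x$.*

**Theorem A.2** (Lemmas 5.4, 5.5 and 5.7 of [12]) *Let $\zeta$ be a real log-concave random variable with mean 0 and variance 1. For all $t\ge0$,*

$$\Pr(\zeta<-t)\ge\exp(-1)-t,\qquad\Pr(|\zeta|>t)\le\exp(1-t).$$

Taking $t=\frac13$ in the first inequality shows that the standard deviation of a nonnegative log-concave variable is at most three times its mean.

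**Lemma A.1** *Let $X$ have a probability density proportional to $\exp(-\langle s,y\rangle)$ on a closed convex cone $P\subset R^d$ with nonempty interior. Then $E\langle s,X\rangle=d$. Moreover, for $v\in P$ and measurable $\varphi\ge0$,*

$$\langle s,v\rangle\ge0,\qquad E\,\varphi(X)\ge\exp(-\langle s,v\rangle)\,E\,\varphi(X+v).$$

**Proof:** The integral of $\exp(-t\langle s,y\rangle)$ over $P$ is proportional to $t^{-d}$. Differentiating at $t=1$ gives the first claim.

The density of $X+v$ is $\exp\langle s,v\rangle$ times that of $X$ on $P+v\subset P$, and is zero elsewhere. This gives the last inequality. Taking $\varphi=1$ yields $\langle s,v\rangle\ge0$. □

## B Proofs of the Coding Lemmas

**Proof of Lemma 4.1:** Call a node *shared* if the two histories give the same labels on the path from the root to it. Call it *clean* if they have the same key at its first time. The root is shared and clean.

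All children of a shared clean node are shared. A shared node of depth less than $\ell$ that is not clean has at most $r$ shared children, because two distinct keys agree at no more than $r$ points.

Let $t+1$ be the first time at which the histories differ. The leaf $t$ and all its ancestors are clean, so this leaf is shared and $t\in\mathcal Z$.

We next prove a claim. *Let $I$ be shared and clean. Suppose that the histories differ at the first time of a child of $I$, or at the time immediately following $I$. Then $I$ contains a time of $\mathcal Z$.*

For a leaf, this is the definition of $\mathcal Z$. Otherwise, the first child of $I$ is clean. Hence some clean child is immediately followed by a time at which the histories differ. This child is shared, and the claim follows by induction.

Now assign each $t\in\mathcal U$ to its lowest clean ancestor $I$. This node is shared and has a child that is not clean, so it contains a time of $\mathcal Z$. Below $I$, the path to $t$ consists of shared nodes that are not clean. Thus at most $b\,r^\ell R$ times are assigned to $I$. Each time of $\mathcal Z$ has $\ell+1$ proper ancestors, so at most $(\ell+1)|\mathcal Z|$ nodes $I$ occur. This proves $|\mathcal U|\le\Gamma|\mathcal Z|$. □

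**Proof of Lemma 4.2:** There are at most $n^8$ pairs of keys. Choose their vectors independently and uniformly in $\{\pm h^{-1/2}\}^h$. For $\|v\|\le1$, Hoeffding's inequality gives

$$\Pr(|\langle u,v\rangle|>t)\le2\exp(-ht^2/2).$$

Hence i) fails with probability at most $n^{16}\cdot2n^{-50}$.

Take a $(\rho/2)$-net of the unit ball with at most $(1+4/\rho)^h\le n^h$ points. If ii) fails, some net point has inner product greater than $\rho/2$ in absolute value with $h$ of the vectors. This has probability at most

$$n^h\big(n^8\cdot2n^{-25/2}\big)^h=(2n^{-7/2})^h .$$

The two failure probabilities sum to less than 1. □
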